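\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,theorem,latexsym,enumerate}

\newtheorem{result}{\ }[section]
\theoremstyle{changebreak}
\newtheorem{thm}[result]{Theorem}
\newtheorem{lem}[result]{Lemma}
\newtheorem{cor}[result]{Corollary}
\newtheorem{prop}[result]{Proposition}
\newtheorem{eg}[result]{Example}
\newenvironment{proof}
 {{\sl Proof.}\hspace*{1 ex}}%
 {{\nopagebreak\hspace*{\fill}$\Box$\par\vspace{12pt}}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mbox{\sf Prob}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\fr}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\begin{center}
{\LARGE Projecting a binary program on as few constraints as it has degrees of freedom}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}
\par\bigskip

\begin{abstract}
Random projections replace the equations of an integer program by a few
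linear combinations. The known guarantees count the candidate solutions,
and there are $2^n$ of these for $n$ binary variables. We show that one can
count degrees of freedom instead. Given $n-d$ linearly independent integer
equations in $n$ binary variables, with coefficients at most $\Delta$, and
given any $k\ge1$, a randomized polynomial-time algorithm finds $k$ integer
combinations with coefficients at most $\Delta\,n^{O(1+d/k)}$ which have the
same binary solutions with probability $0.99$. For
$1\le d\le n^{1-\varepsilon}$, the order of this exponent is optimal among
systems with the same binary solutions. Sign matrices chosen independently
of the data need $(2+o(1))\,n/\log_2 n$ rows, even when $d=0$. We also prove
that every hyperplane section of $\{0,1\}^n$ of dimension $d\ge1$ is defined
by one equation with integer weights at most $(12d^3n)^d$. The worst-case
weight is therefore $n^{\Theta(d)}$, and $\Theta(n^d)$ for fixed $d$. This
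closes a gap left open by Babai, Hansen, Podolskii and Sun.
\end{abstract}

\section{Introduction}

According to the {\it Johnson-Lindenstrauss Lemma} (JLL) \cite{jl}, a random
linear map into dimension $O(\log N)$ almost preserves the lengths of $N$
given vectors. Vu, Poirion and Liberti \cite{vpl15} proposed to apply such a
map $T$ to the constraints of a problem $Ax=b\land x\in X$, and to solve the
shorter problem $TAx=Tb\land x\in X$. For finite $X$ they proved that
$O(\log|X|)$ rows preserve infeasibility with high probability. The idea was
later developed for linear programs \cite{vpl18}, for membership in general
sets \cite{vpl19} and for inequality constraints \cite{deyxu}. When
$X=\{0,1\}^n$, however, the bound is $O(n)$, and there were at most $n$
independent equations to begin with.

For binary variables, the number of rows only makes sense together with the
size of the coefficients. The classical aggregation methods
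\cite{mathews,bradley,kannan,pvl16} reduce $m$ equations to one, with
coefficients that are in general exponential in $m$. One combination with
random multipliers of order $2^n$ also works. If the coefficients must stay
small, the detecting matrices of coin weighing \cite{er,lindstrom,gk} save a
logarithmic factor in the number of rows, and they were used in this way for
integer programs in \cite{kpw}.

In this paper we consider $m$ linearly independent integer equations in $n$
binary variables, with coefficients at most $\Delta$ in absolute value, and
we let $d=n-m$. Our main result (Thm.~\ref{main}) is a randomized
polynomial-time construction, for any $k$, of a projector $T$ with $k$ rows
such that the entries of $TA$ are at most $\Delta\,n^{O(1+d/k)}$ and, with
high probability, no binary solution is added. Thus $\max\{d,1\}$ constraints
suffice, however many were given, at the price of a polynomial factor in the
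coefficients. For $1\le d\le n^{1-\varepsilon}$, no system with the same
binary solutions achieves an exponent of smaller order in the worst case.
The projector depends on $A$ and $b$, and this is unavoidable: with
polynomially bounded entries, a projector which ignores the data needs
$\Omega(n/\log n)$ rows even when $d=0$.

The case $k=1$ is related to a question from circuit complexity. Babai,
Hansen, Podolskii and Sun \cite{bhps} asked how large the integer weights of
an equation must be in order to define a given hyperplane section of
$\{0,1\}^n$, in terms of the dimension $d$ of the section. They obtained a
lower bound of roughly $(n/d)^d$ and an upper bound in which the exponent of
$n$ is exponential in $d$, and left the gap as a challenge. We prove the
upper bound $(12d^3n)^d$ (Thm.~\ref{weights}). Together with their lower
bounds, it determines the logarithm of the worst-case weight up to a constant
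factor for all $d\ge1$, and the weight itself up to a constant factor for
fixed $d$.

The geometric picture is as follows. Once $d$ free variables are fixed, the
equations prescribe a real vector $y$ for the other $m$ variables. There are
only $2^d$ such vectors, but each must be kept apart from $2^m$ vertices of
a cube. If $y$ is fractional, then a random sum of its coordinates is likely
to be fractional, and this separates $y$ from all integer points at once. If
$y$ is integral, then it lies on or outside the sphere through the vertices
of the cube, so a single hyperplane separates it from all vertices other than
itself. The normal of this hyperplane is an affine function of $y$. Hence all
the normals lie in a space of dimension $d+1$, and we can put a basis of that
space among the rows of the projector.

Section 2 sets up the problem. Section 3 treats projectors that ignore the
data. Section 4 proves the two separation lemmas, and Section 5 derives the
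main theorem from them. Section 6 gives lower bounds and states what remains
open. Section 7 deals with the weights of a single equation.

\section{Binary programs and the aggregation problem}

We start from the membership problem studied in \cite{vpl15}.
\begin{quote}
{\sc Restricted Linear Membership (RLM)}. For $A\in\R^{m\times n}$,
$b\in\R^m$ and $X\subseteq\R^n$, determine whether some $x\in X$ satisfies
$Ax=b$.
\end{quote}
A matrix $T$ is \emph{faithful} for such an instance if $TAx=Tb$ and $Ax=b$
have the same solutions in $X$. A faithful projector preserves feasibility,
as well as the optimal solutions for every objective function. Since every
solution of $Ax=b$ solves the projected system, we only have to exclude new
solutions.

A \emph{binary program} is an instance in which $X=\{0,1\}^n$, $n\ge2$, the
data are integral, and $A$ has full row rank $m\ge1$. We write $\mx{\cdot}$
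for the largest absolute value of an entry of a matrix, we let
$\Delta=\mx{A}$, and we call $d=n-m$ the number of \emph{degrees of freedom}.
\begin{quote}
{\sc Constraint Aggregation Problem (CAP)}. For a binary program and an
integer $k\ge1$, find a faithful $T\in\Z^{k\times m}$ for which $\mx{TA}$ is
small.
\end{quote}
It is the projected matrix $TA$ that is required to be small. The multipliers
in $T$ will have polynomial encoding length.

We first choose a well-scaled basis, by an exchange argument of Knuth
\cite{knuth}.

\begin{lem}\label{basis}
One can find in polynomial time a partition of the columns of $A$ into sets
$B$ and $F$ such that $A_B$ is square and invertible and $M=A_B^{-1}A_F$
satisfies $\mx{M}\le2$.
\end{lem}
\begin{proof}
Start from any basis. If $|M_{ij}|>2$, exchange the $i$-th basic column with
the $j$-th nonbasic one. This multiplies $|\det A_B|$ by $|M_{ij}|$. Since
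$|\det A_B|$ is an integer between $1$ and $(m\Delta)^m$, at most
$m\log_2(m\Delta)$ exchanges take place.
\end{proof}

Fix such a partition, let $c=A_B^{-1}b$, and define
\begin{equation}\label{residual}
y(\xi)=c-M\xi\quad(\xi\in\{0,1\}^d),\qquad
e(x)=x_B-y(x_F)=A_B^{-1}(Ax-b).
\end{equation}
We call $e(x)$ the \emph{residual} of $x$. It vanishes exactly when $Ax=b$.

As for notation, $\one$ is the all-ones vector, $\fr{t}$ is the distance from
$t\in\R$ to the nearest integer, and $\varphi(y)=\max_i\fr{y_i}$. To
\emph{round} a matrix means to replace each entry by a nearest integer.

\section{Oblivious projections and RLM problems}

A random projector is \emph{oblivious} if its distribution depends only on
the dimensions of the instance. In this section we find how many rows an
oblivious sign matrix needs. We use two classical facts about a uniformly
random sign vector $\sigma$:
\begin{itemize}
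\item if $v$ has $j\ge1$ nonzero entries, then
$\Prob(\sigma^\top v=0)\le\binom{j}{\lfloor j/2\rfloor}2^{-j}\le j^{-1/2}$
\cite{erdos};
\item if $\sigma\in\{-1,1\}^k$, then $\sigma$ lies in a given subspace of
dimension $j$ with probability at most $2^{j-k}$ \cite{odlyzko}.
\end{itemize}

\begin{prop}\label{signs}
Consider an RLM instance with finite $X$, and let $T$ be uniformly
distributed in $\{-1,1\}^{k\times m}$. Then
\[
\Prob(T\mbox{ is not faithful})\le
2^{-k/2}+|X|\left(\frac{2\log_2(2m)}{k}\right)^{k/2}.
\]
In particular, for fixed $\varepsilon>0$, a sign matrix with
$k\ge(2+\varepsilon)n/\log_2n$ rows is faithful for any given binary program
with probability $1-o(1)$ as $n\to\infty$.
\end{prop}
\begin{proof}
Let $s=\lfloor k/(2\log_2(2m))\rfloor$. If $T$ annihilates a nonzero vector
with at most $s$ nonzero entries, then there is a set of $j\le s$ columns of
$T$ whose last member lies in the span of the others. This has probability at
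most
\[
\sum_{j=1}^s\binom mj2^{j-1-k}\le(2m)^s2^{-k}\le2^{-k/2}.
\]
Each vector $Ax-b$ with more than $s$ nonzero entries is annihilated with
probability at most $(s+1)^{-k/2}$, and there are at most $|X|$ such vectors.
This proves the bound. For a binary program we have $|X|=2^n$ and $m\le n$,
so the second term is at most $2^{n-(1+\varepsilon/2-o(1))n}$.
\end{proof}

The constant $2$ is the one that appears in coin weighing, and the counting
argument of Erd\H{o}s and R\'enyi \cite{er} shows that it cannot be lowered.

\begin{prop}\label{oblivious}
Fix $\varepsilon\in(0,1)$. Let $T$ be a random integer $k\times n$ matrix,
with any distribution, such that $\mx{T}\le Q$, where $Q\ge1$ and
$k\log_2(Q\sqrt n)\le(1-\varepsilon)n$. Then there is an infeasible binary
program with $d=0$ and $\Delta=2$ whose projection by $T$ is feasible with
probability at least $\varepsilon/2-o(1)$.
\end{prop}
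\begin{proof}
For $u\in\{0,1\}^n$ and $j\le n$, consider the infeasible program
\[
x_i=u_i\quad(i\ne j),\qquad 2x_j=1.
\]
If $x$ is binary and $x_j\ne u_j$, then the difference of the two sides is
the vector $x-u$. So the projected program is feasible whenever the fibre
$\Phi(u)=\{x\in\{0,1\}^n\mid Tx=Tu\}$ contains a point with $x_j\ne u_j$. By
averaging, it is enough to prove the bound for fixed $T$ and uniformly random
$u$ and $j$.

The expectation of $\|T(u-\frac12\one)\|_1$ is at most $kQ\sqrt n/2$. Hence,
with probability at least $1-1/\log_2n$, the point $Tu$ lies in a fixed
$\ell_1$-ball of radius $k\rho$, where $2\rho=Q\sqrt n\log_2n$. By comparing
volumes, the number of integer points in this ball is at most
\[
\frac{(k(2\rho+1))^k}{k!}\le(6Q\sqrt n\log_2n)^k\le2^{(1-\varepsilon+o(1))n},
\]
where we used $k\le2n/\log_2n$. It follows that
$|\Phi(u)|>2^{\varepsilon n/2}$ with probability $1-o(1)$. In that case more
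than $\varepsilon n/2$ coordinates are not constant on $\Phi(u)$, and $j$ is
one of them with probability at least $\varepsilon/2$.
\end{proof}

To go below $n/\log n$ rows with small multipliers, we must therefore look at
the data.

\section{Projections of fractional parts}

In this section we give two ways of separating a point $y$ from many points
at once. The first is a version modulo $1$ of the random subset-sum test
\cite{freivalds}. Its failure probability does not depend on the number of
integer points to be excluded.

\begin{lem}\label{frac}
Let $Y\subseteq\R^m$ be finite, and let $R$ be uniformly distributed in
$\{0,1\}^{\ell\times m}$. With probability at least $1-|Y|2^{-\ell}$, we have
\[
\|R(z-y)\|_\infty\ge\tfrac12\varphi(y)\qquad
\mbox{for all }y\in Y\mbox{ and all }z\in\Z^m.
\]
\end{lem}
\begin{proof}
Fix $y\in Y$ and an index $i$ with $\fr{y_i}=\varphi(y)$. Let $r$ be a row of
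$R$, and condition on all its entries except $r_i$. Then $ry$ takes two
values $t$ and $t+y_i$ with equal probability. Since
$\fr{t}+\fr{t+y_i}\ge\fr{y_i}$, we have $\fr{ry}\ge\varphi(y)/2$ with
probability at least $1/2$. By the union bound, with probability at least
$1-|Y|2^{-\ell}$ every $y\in Y$ has such a row. For this row and any
$z\in\Z^m$, the number $rz$ is an integer, so $|r(z-y)|\ge\fr{ry}$.
\end{proof}

This lemma says nothing when $y$ is integral. For that case we use the fact
that the sphere through the vertices of the cube has no integer point in its
interior, which is familiar from the theory of Delaunay polytopes \cite{dl}.

\begin{lem}\label{sphere}
For all $z\in\{0,1\}^m$ and $y\in\R^m$, we have
\[
\|z-y\|_2^2\le(\one-2y)^\top(z-y)+m\,\varphi(y).
\]
\end{lem}
\begin{proof}
Since $z_i^2=z_i$, we have
$(z_i-y_i)^2=(1-2y_i)(z_i-y_i)+y_i(1-y_i)$. The last term is negative if
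$y_i\notin[0,1]$, and at most $\min\{y_i,1-y_i\}$ otherwise. In both cases it
is at most $\varphi(y)$. Now sum over $i$.
\end{proof}

We shall take $y=y(x_F)$ and $z=x_B$. The useful feature of
Lemma \ref{sphere} is that
\begin{equation}\label{normals}
(\one-2y(\xi))^\top=h_0+\sum_{j=1}^d\xi_jh_j,
\end{equation}
where $h_0=(\one-2c)^\top$ and $h_j$ is twice the transpose of the $j$-th
column of $M$. The $d+1$ rows $h_0,\ldots,h_d$ do not depend on $\xi$.

\begin{eg}
The stable sets of a graph with $d$ vertices are described by one equation
$x_u+x_v+s_{uv}=1$ for each edge, with binary slacks $s_{uv}$. Take the slacks
as the basis. Then $y(\xi)$ is always integral and $h_0$ is a combination of
the other rows $h_j$. By Lemma \ref{sphere}, the system has the same binary
solutions as the $d$ equations
\[
\sum_{v:\,uv\mbox{\scriptsize\ is an edge}}(x_u+x_v+s_{uv})=\deg(u),
\]
one for each vertex $u$. This is a compact formulation in the spirit of
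Glover \cite{glover}. At the other extreme, if $d=0$ and $c=\frac12\one$,
then $h_0=0$, and only Lemma \ref{frac} is of any use.
\end{eg}

\section{Projection of the residual}

In this section we combine the two lemmas. We first obtain a statement of
Johnson-Lindenstrauss type, with polynomial distortion, for all the $2^n$
residuals of a binary program. Its dimension is governed by $d$ alone.

\begin{prop}\label{sketch}
Given a binary program and an integer $\ell>d$, one can sample, in time
polynomial in the input size and $\ell$, an integer matrix $S$ with $m$
columns, at most $2\ell$ rows and $\mx{S}\le36n^3$ such that
\begin{equation}\label{embed}
\|Se(x)\|_\infty\ge\|e(x)\|_\infty\qquad\mbox{for all }x\in\{0,1\}^n
\end{equation}
holds with probability at least $1-2^{d-\ell}$.
\end{prop}
\begin{proof}
For binary $x$ we have $\|e(x)+c\|_\infty=\|x_B+Mx_F\|_\infty\le1+2d\le2n$.
Suppose first that $\|c\|_\infty\ge4n$, and choose $i$ with
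$|c_i|=\|c\|_\infty$. Then $|e_i(x)|\ge|c_i|/2$ and
$\|e(x)\|_\infty\le3|c_i|/2$. So we can take for $S$ the single row with
entry $3$ in position $i$ and zeros elsewhere.

Now assume $\|c\|_\infty<4n$. Let $H$ be the matrix with rows
$h_0,\ldots,h_d$, so that $\mx{H}\le9n$. Let $\hat H$ be obtained by rounding
$4n^2H$, let $R$ be uniformly distributed in $\{0,1\}^{\ell\times m}$, and set
\[
S=\begin{pmatrix}\hat H\\ 16nR\end{pmatrix}.
\]
This matrix has $d+1+\ell\le2\ell$ rows and $\mx{S}\le36n^3$. With
probability at least $1-2^{d-\ell}$, the conclusion of Lemma \ref{frac} holds
for $Y=\{y(\xi)\mid\xi\in\{0,1\}^d\}$. Assume that it does.

Fix a binary $x$, and write $y=y(x_F)$, $e=e(x)$, $\eta=\|e\|_\infty$ and
$\tau=\|Se\|_\infty$. Lemma \ref{frac}, applied with $z=x_B$, gives
\begin{equation}\label{phibound}
\tau\ge8n\,\varphi(y).
\end{equation}
By the definition of $\hat H$, we have $4n^2|h_je|\le\tau+m\eta/2$ for each
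$j$. Since $d+1\le n$, $m\le n$ and $n\ge2$, Eq.~\eqref{normals} yields
\[
(\one-2y)^\top e\le\frac{d+1}{4n^2}\Big(\tau+\frac{m\eta}2\Big)
\le\frac\tau8+\frac\eta8.
\]
Together with Lemma \ref{sphere} and Eq.~\eqref{phibound}, this gives
\[
\eta^2\le\|e\|_2^2\le\frac\tau4+\frac\eta8.
\]
If $\eta\ge1/2$, then $\eta^2\ge\eta/2$, and we obtain $\tau\ge3\eta/2$. If
$\eta<1/2$, then $x_B$ is the integer vector nearest to $y$. Hence
$\varphi(y)=\eta$, and Eq.~\eqref{phibound} gives $\tau\ge8n\eta$. In both
cases $\tau\ge\eta$.
\end{proof}

The matrix $SA_B^{-1}$ is already faithful when Eq.~\eqref{embed} holds, but
it may have very large denominators. We can remove them by rounding, because
Eq.~\eqref{embed} is a relative bound: it protects even those residuals which
are exponentially small.

\begin{thm}\label{main}
Consider a binary program with $n$ variables, $d$ degrees of freedom and
$\mx{A}=\Delta$. Let $k\ge1$, $\delta\in(0,1)$ and
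$\ell=d+\lceil\log_2(2/\delta)\rceil$. A randomized algorithm, running in
time polynomial in the input size, $k$ and $\log(1/\delta)$, returns a matrix
$T\in\Z^{k\times m}$ such that
\begin{equation}\label{size}
\mx{TA}\le\ell\,\Delta\,(3n)^{6+8\ell/k}
\end{equation}
and, with probability at least $1-\delta$,
\[
\{x\in\{0,1\}^n\mid TAx=Tb\}=\{x\in\{0,1\}^n\mid Ax=b\}.
\]
\end{thm}
\begin{proof}
Sample $S$ as in Prop.~\ref{sketch}, and let $p\le2\ell$ be its number of
rows. Let $K$ be the smallest power of two with $K\ge(3n)^{8\ell/k}$, and let
$G$ be a $k\times p$ matrix with independent entries, uniformly distributed in
$\{1,\ldots,K\}$.
\begin{quote}
{\bf Claim}. For each fixed $S$, with probability at least $1-2^{d-\ell}$ we
have $\|GSe(x)\|_\infty\ge\frac12\|Se(x)\|_\infty$ for all $x\in\{0,1\}^n$.
\end{quote}
We prove the claim below. Put $U=GS$ and $\lambda=2n^2\Delta$, and let $T$ be
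obtained by rounding $\lambda UA_B^{-1}$. Thus
\[
T=\lambda UA_B^{-1}+E,\qquad\mx{E}\le\tfrac12.
\]
All these steps take polynomial time, since $K$ has $O(\ell\log n)$ bits.

We have $2\cdot2^{d-\ell}\le\delta$. So, with probability at least
$1-\delta$, both Eq.~\eqref{embed} and the conclusion of the claim hold, and
then $\|Ue(x)\|_\infty\ge\frac12\|e(x)\|_\infty$ for every binary $x$. By
Eq.~\eqref{residual},
\[
T(Ax-b)=TA_Be(x)=\lambda Ue(x)+EA_Be(x).
\]
The last term has $\ell_\infty$-norm at most
$\frac12m^2\Delta\|e(x)\|_\infty$. Therefore
\[
\|T(Ax-b)\|_\infty\ge\Big(n^2\Delta-\frac{m^2\Delta}2\Big)\|e(x)\|_\infty,
\]
which is positive unless $Ax=b$. Hence $T$ is faithful.

It remains to bound $TA=\lambda UA_B^{-1}A+EA$. We have
$\mx{U}\le72\ell Kn^3$, and $\mx{A_B^{-1}A}\le2$ by Lemma \ref{basis}. It
follows that
\[
\mx{TA}\le2n^2\Delta\cdot2m\cdot72\ell Kn^3+\frac{m\Delta}2
\le289\,\ell Kn^6\Delta.
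\]
Since $K\le2(3n)^{8\ell/k}$ and $578\le3^6$, this proves Eq.~\eqref{size}.

\medskip\noindent{\it Proof of the claim}. Write
$Se(x)=Sx_B-Sy(x_F)$. The second term takes at most $2^d$ values. Each
coordinate of the first term is an integer in a fixed interval of length at
most $36n^4$. So $Se(x)$ takes at most $2^d(37n^4)^{2\ell}$ values.

Fix a nonzero value $z$ and an index $j$ with $|z_j|=\|z\|_\infty$. Let $g$ be
a row of $G$, and condition on all its entries except $g_j$. The inequality
$|gz|<\|z\|_\infty/2$ confines $g_j$ to an open interval of length $1$, so it
has probability at most $1/K$. The rows of $G$ are independent. Hence the
conclusion of the claim fails with probability at most
\[
2^d(37n^4)^{2\ell}K^{-k}\le2^d\Big(\frac{37^2}{3^8}\Big)^{\ell}\le2^{d-\ell},
\]
as required.
\end{proof}

For fixed $\delta$, taking $k=\max\{d,1\}$ gives coefficients at most
$\Delta\,n^{O(1)}$. Taking $k=1$ gives one equation, in the same variables and
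with the same binary solutions, whose coefficients have
$\log_2\Delta+O((d+1)\log n)$ bits. This should be compared with
$O(m\log(n\Delta))$ bits for classical aggregation, and with
$\log_2\Delta+O(n)$ bits for random multipliers.

\section{Lower bounds for faithful projections}

In this section we show that the exponent in Thm.~\ref{main} has the right
order when $1\le d\le n^{1-\varepsilon}$. We use a pigeonhole argument of the
kind found in \cite{vs,veselov,bhps}. For $k=1$ it recovers a lower bound of
\cite{bhps}.

Let $1\le d\le n/2$ and $L=\lfloor n/d\rfloor$. Choose $d$ disjoint blocks of
$L$ variables each. The \emph{block program} requires the variables within
each block to be equal, and all other variables to vanish. It has $n-d$
independent equations, $\Delta=1$, and a solution set of dimension $d$.

\begin{prop}\label{blocks}
Suppose that $Cx=\gamma$, with $C\in\Z^{k\times n}$ and $\mx{C}\le Q$, has the
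same binary solutions as the block program. Then $L^d\le(nQ+1)^k$. If $k=1$,
then also $L^d\le2dQ+1$.
\end{prop}
\begin{proof}
Let $\one_j$ be the indicator vector of the $j$-th block. Since $0$ and
$\one_j$ are solutions, we have $\gamma=0$ and $C\one_j=0$. Order each block
arbitrarily. For $\theta\in\{0,\ldots,L-1\}^d$, let $x(\theta)$ be the binary
vector supported on the first $\theta_j$ variables of block $j$, for all $j$.
Suppose that $Cx(\theta)=Cx(\theta')$ with $\theta\ne\theta'$. Then
\[
z=x(\theta)-x(\theta')+\sum_{j:\,\theta_j<\theta'_j}\one_j
\]
is binary and satisfies $Cz=0$. But $z$ is not constant on any block with
$\theta_j\ne\theta'_j$, a contradiction. So the $L^d$ vectors $Cx(\theta)$ are
distinct. Each of their coordinates takes at most $nQ+1$ values, which proves
the first bound.

If $k=1$, the weights in each block sum to zero. We can order them so that all
partial sums lie in $[-Q,Q]$, by always appending a weight whose product with
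the current sum is not positive. Then $|Cx(\theta)|\le dQ$, and the second
bound follows.
\end{proof}

\begin{cor}\label{tradeoff}
Let $Q(n,d,k)$ be the least $Q$ such that every binary program with $n$
variables, $d$ degrees of freedom and $\Delta=1$ has a faithful projector
$T\in\Z^{k\times m}$ with $\mx{TA}\le Q$. For fixed $\varepsilon>0$ and large
$n$, uniformly in $1\le d\le n^{1-\varepsilon}$ and $k\ge1$, we have
\[
n\,Q(n,d,k)=n^{\Theta(1+d/k)}.
\]
\end{cor}
\begin{proof}
The upper bound is Thm.~\ref{main} with $\delta=1/2$. For the lower bound,
note that $Q\ge1$ and that Prop.~\ref{blocks} gives
$nQ+1\ge\lfloor n^\varepsilon\rfloor^{d/k}$.
\end{proof}

Now suppose that both the given and the projected coefficients are bounded by
polynomials in $n$, and that $1\le d\le n/2$. By Thm.~\ref{main} and
Prop.~\ref{signs}, $O(\min\{d,n/\log n\})$ constraints suffice. By
Prop.~\ref{blocks}, $\Omega(d\log(n/d)/\log n)$ may be necessary. The bounds
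agree for $d\le n^{1-\varepsilon}$ and for $d\ge\varepsilon n$. In between they
differ by a factor $O(\log n/\log\log n)$, which we have not been able to
remove.

These lower bounds concern the preservation of the solution set, and we do not
claim them for the preservation of feasibility alone. Nor do we claim that the
projected program is faster to solve, as its continuous relaxation is in
general weaker. Finally, the restriction to binary variables cannot be dropped.

\begin{eg}
Let $X=\{0,1,2\}^n$ and consider the system $x=\one$, which has no degrees of
freedom. Suppose that $Cx=\gamma$, with $C\in\Z^{k\times n}$ and $\mx{C}\le Q$,
has the same solutions in $X$. Then $C$ is injective on $\{0,1\}^n$, because
$Cu=Cu'$ makes $\one+u-u'$ a solution. Hence $(nQ+1)^k\ge2^n$, and polynomial
coefficients require $\Omega(n/\log n)$ rows.
\end{eg}

\section{Weights of a single equation}

In this section we adapt the argument of Section 5 to the question of
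\cite{bhps}. A \emph{section} of the cube is a nonempty intersection $P$ of
$\{0,1\}^n$ with an affine subspace of $\R^n$. Its \emph{dimension} is that of
its affine hull.
\begin{quote}
{\sc Exact Threshold Weight (ETW)}. Find the least number $W(n,d)$ such that
every section of dimension at most $d$ equals
$\{x\in\{0,1\}^n\mid w^\top x=t\}$ for some $w\in\Z^n$ and $t\in\Z$ with
$\|w\|_\infty\le W(n,d)$.
\end{quote}
To obtain the exact exponent of $n$, we must arrange that only $d$ of the
aggregated equations have a range which grows with $n$.

\begin{thm}\label{weights}
For all $1\le d\le n$, we have $W(n,d)\le(12d^3n)^d$.
\end{thm}
\begin{proof}
Let $P$ be a section. Replacing $x_i$ by $1-x_i$ does not change the absolute
values of the weights, so we may assume that $0\in P$. If $P=\{0\}$, we use
$\sum_ix_i=0$. Otherwise, since the bound increases with $d$, we may assume
that $V=\mbox{\sf span}(P)$ has dimension exactly $d$. Note that
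$P=V\cap\{0,1\}^n$. Until the last paragraph of the proof, we delete the
coordinates which vanish identically on $V$.

Let $v^1,\ldots,v^d\in P$ be a basis of $V$, and put
$a_i=(v^1_i,\ldots,v^d_i)\in\{0,1\}^d\smallsetminus\{0\}$. The points of $V$ are
the vectors $(\mu^\top a_i)_i$ with $\mu\in\R^d$. Choose a set $F$ of $d$
coordinates which maximizes $D=|\det(a_j)_{j\in F}|$. Then
$1\le D\le d^{d/2}$ by Hadamard's inequality. By Cramer's rule,
$a_i=\sum_{j\in F}M_{ij}a_j$ with $|M_{ij}|\le1$ and $DM_{ij}\in\Z$. Define
\[
y_i(x)=\sum_{j\in F}M_{ij}x_j,\qquad e(x)=x-y(x).
\]
Thus $y(x)$ is the point of $V$ which agrees with $x$ on $F$, and $e(x)=0$ if
and only if $x\in V$. Each $e_i$ is a linear form such that $De_i$ has integer
coefficients. By the \emph{length} of a linear form we mean the sum of the
absolute values of its coefficients. The length of $e_i$ is at most $d+1$.

We first build one form which forces $y(x)$ to be integral. The vectors $a_j$
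with $j\in F$ generate a sublattice of index $D$ in $\Z^d$. Adding a vector
$a_i$ which lies outside the current lattice at least halves the index. So
there is a set $J$ of at most $\log_2D\le D-1$ further coordinates such that
every $a_i$ is an integer combination of the $a_j$ with $j\in F\cup J$. If $x$
is binary and $e_J(x)=0$, then $y(x)$ is integral on $F\cup J$, and hence on
all coordinates.

The vector $e_J(x)$ depends only on $x_{F\cup J}$. On binary points it
therefore takes at most $K=2^dD$ values, one of which is $0$. A uniformly
random $\rho\in\{1,\ldots,K\}^J$ is orthogonal to a given nonzero value with
probability at most $1/K$. So we can fix a vector $\rho$ which is orthogonal to
none of the nonzero values. The form
\[
f_0(x)=D\,\rho^\top e_J(x)
\]
has integer coefficients and length less than $\Gamma=D^2K(d+1)$. If $x$ is
binary and $f_0(x)=0$, then $y(x)$ is integral.

Next, for $j=1,\ldots,d$, let $f_j(x)=(v^j)^\top e(x)$. The length of $f_j$ is
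at most $\beta-1$, where $\beta=n(d+1)+1$. The form
\[
f=f_0+\Gamma D\sum_{j=1}^d\beta^{j-1}f_j
\]
has integer coefficients and vanishes on $P$. Its length is less than
$\Gamma+\Gamma D(\beta^d-1)\le W_0$, where $W_0=\Gamma D\beta^d$.

Suppose that $x$ is binary and $f(x)=0$, and write $y=y(x)$ and $e=e(x)$. Then
$f_0(x)$ is a multiple of $\Gamma$ and $|f_0(x)|<\Gamma$, so $f_0(x)=0$ and $y$
is integral. The numbers $f_j(x)$ are now integers, smaller than $\beta$ in
absolute value, and $\sum_j\beta^{j-1}f_j(x)=0$. Hence they all vanish, which
means that $e$ is orthogonal to $V$. In particular,
\[
0=y^\top e=\sum_iy_i(x_i-y_i).
\]
Since $y_i\in\Z$ and $x_i\in\{0,1\}$, no term of this sum is positive. So each
term is zero. For each $i$ we thus have $y_i=0$ or $y_i=x_i$, and therefore
$e\ge0$. But $e$ is also orthogonal to $v^1+\cdots+v^d$, all of whose entries
are positive. We conclude that $e=0$, so $x\in P$.

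Finally, we restore the deleted coordinates and give each of them the weight
$W_0$. Since $|f(x)|<W_0$ on binary points, the resulting equation forces these
coordinates to vanish, and so it defines $P$. All its weights are at most
\[
W_0=2^d(d+1)D^4\beta^d\le4^d\,d^{2d}\,(3dn)^d=(12d^3n)^d,
\]
as claimed.
\end{proof}

For large $d$ we need one result of \cite{bhps}, which builds on the
ill-conditioned matrices of Alon and Vu \cite{alonvu}: there is a hyperplane
section of $\{0,1\}^r$ such that every integer equation defining it has a
weight of absolute value at least $r^{r/2}2^{-O(r)}$.

\begin{cor}
As $n\to\infty$, the following hold:
\begin{enumerate}[(i)]
\item $W(n,d)=\Theta(n^d)$ for each fixed $d\ge1$;
\item $\log W(n,d)=(1+o(1))\,d\log n$ for $1\le d=n^{o(1)}$;
\item $\log W(n,d)=\Theta(d\log n)$, uniformly for $1\le d\le n$.
\end{enumerate}
\end{cor}
\begin{proof}
All upper bounds follow from Thm.~\ref{weights}. For $d\le n/2$,
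Prop.~\ref{blocks} gives
\[
W(n,d)\ge\frac{\lfloor n/d\rfloor^d-1}{2d}\ge
\Big(\frac{\lfloor n/d\rfloor}4\Big)^d.
\]
This proves (i), (ii), and (iii) for $d\le\sqrt n$. If $d>\sqrt n$, take the
section quoted above with $r=d$, and append $n-d$ coordinates equal to zero.
The result is a section of dimension at most $d$, and any equation defining it
restricts to one defining the original section. Hence
$W(n,d)\ge d^{d/2}2^{-O(d)}\ge n^{d/4}2^{-O(d)}$, which completes the proof of
(iii).
\end{proof}

\end{document}
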